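\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\title{Everywhere consistent priors for row exchangeable arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\def\al{\alpha}
\def\ga{\gamma}
\def\de{\delta}
\def\ep{\varepsilon}
\def\th{\theta}
\def\ka{\kappa}
\def\la{\lambda}
\def\La{\Lambda}
\def\si{\sigma}
\def\vpi{\varpi}
\def\vrho{\varrho}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\ol{\overline}
\def\bN{\mathbb{N}}
\def\bW{\mathbb{W}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cP{\mathcal{P}}
\def\cT{\mathcal{T}}
\def\cX{\mathcal{X}}
\def\bmX{{\bm X}}
\def\bmx{{\bm x}}

\begin{document}

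\maketitle

\begin{abstract}
The Dirichlet process has a consistent posterior at every distribution. We ask
for a prior with the same property for row exchangeable arrays. The nested
Dirichlet process does not have it: on the positive integers, for any row
lengths tending to infinity, there is a dense set of heterogeneous populations
at which its posterior converges to a homogeneous one. Our main result is that
every prior, for any complete and separable state space, can be repaired by
moving an arbitrarily small fraction of its mass. The data are rounded by a
prescribed sequence of increasingly precise roundings, and may be exact if the
state space is countable. The repaired posterior is consistent at every
population as the number of rows, their length, and the precision grow in any
manner. For $M$ rows of fixed length and a prescribed precision schedule, it
learns the identifiable moments at the rate $\sqrt{\log M/M}$ plus the rounding
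error, uniformly in the population. This rests on a nonconstructive theorem for
arbitrary dominated models: if a sequence of confidence sets has summable error
probabilities at every parameter, then the priors whose posteriors concentrate
on those sets at every parameter are dense in total variation.

\bigskip

\noindent{\bf AMS subject classifications:} Primary 62G20;
secondary 62C10, 60G09, 60G57

\smallskip

\noindent{\bf Keywords and phrases:} exchangeability, posterior consistency,
nested Dirichlet process, Doob's theorem, Ekeland's variational principle
\end{abstract}

\section{Introduction}\label{S:intro}

\subsection{Motivation and main objective}

Suppose that we draw $M$ agents from a population and record $N$ actions of
each. The actions lie in a complete and separable metric space $S$. Agent $m$
has a distribution $\mu_m$ on $S$, and its actions $\xi_{m1}, \xi_{m2}, \ldots$
are independent draws from $\mu_m$. The distributions $\mu_1, \mu_2, \ldots$ are
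themselves independent draws from a probability measure $\pi$, which we call the
\emph{population}. A Bayesian treats the population as a random measure $\vpi$
with a prior $\Pi$, and the array $\{\xi_{mk}\}$ is then row exchangeable.

Donald and Swanson \cite{DS} use this framework to forecast the actions of
observed agents and of new ones. Their prior is the nested Dirichlet process
(NDP) of Rodr\'iguez, Dunson, and Gelfand \cite{RDG}, namely $\Pi = \cD(\ka
\cD(\ep \vrho))$, and they show how to compute its posterior from observations
of limited precision. Our concern is whether such forecasts become correct as
the data accumulate.

For a single exchangeable sequence, the Dirichlet process gives a complete
answer. Its posterior converges weakly to the true distribution, whatever that
distribution is \cite{Ferguson}. Our objective is to settle the corresponding
question for arrays:
\begin{quote}
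  Is there a prior for row exchangeable arrays whose posterior is consistent at
  every population?
\end{quote}

The NDP is not such a prior. Take $S = \bN$, a geometric base measure $\vrho$,
and $N = M$. Suppose there are $c > 0$ and $a \in (1, 2)$ such that every agent
takes each action $x$ with probability at least $c x^{-a}$. We show that the
posterior then converges to a population in which all agents are identical,
however different they really are.

Nonetheless, the answer is yes, and there are such priors near any prior one may
prefer. Fix a sequence of roundings of $S$, indexed by $j$, whose errors tend
uniformly to zero. If $S$ is countable, no rounding is needed. Given any prior
$\Pi_0$ and any $\ga \in (0, 1)$, we find a single prior $\Pi \ge (1 - \ga)
\Pi_0$ with the following properties.
\begin{itemize}
  \item At every population, the posterior is almost surely consistent as $M$,
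        $N$, and $j$ tend to infinity in any manner.
  \item For fixed $N$, only the law of a row of length $N$ is identifiable. The
        posterior learns its moments at the rate $\sqrt{\log(Mj)/M}$ plus the
        rounding error, uniformly over all populations.
\end{itemize}
Nothing is assumed about the tails, atoms, or smoothness of the population.

There are two limitations. The first property comes from an explicit
construction, but the second comes from an existence proof, and we give no
algorithm for the posterior. Also, when $N$ is fixed and $S$ is uncountable, we
obtain consistency only if $\log j = o(M)$. This allows any precision schedule
chosen in advance, but it does not cover exact observations.

\subsection{The role of the variational principle}

When the rows are long, the idea is simple. If a population disagrees with the
observed frequencies, then an exponential tilt of it has a much larger
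likelihood. It is therefore enough that the prior never gives much less weight
to the tilt than to the original. When the rows are short, this argument is not
available. Tilting the law of a row by a function of several entries need not
produce a mixture of i.i.d.\ laws, so the tilt may leave the model.

We use a different argument, which has nothing to do with arrays. Let $C(X)$ be
a confidence set with a small error probability, and let $r(X)$ be the posterior
probability of its complement. Then $r(X)$ is small on average over the prior.
The difficulty is to make it small at every parameter $\th$. If it is large at
$\th$, we can add prior mass at $\th$, but this may damage the posterior
elsewhere.

The remedy is to measure all of the damage with one number. For an unnormalized
prior $\La$, let
\[
  \Phi(\La) = \int E_\th[r(X)^2] \, \La(d\th),
\]
where $r$ is computed from $\La$. Adding mass at a parameter where the posterior
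behaves badly decreases $\Phi$ at a definite rate. Since $\Phi$ is nonnegative,
only a bounded amount of mass can be spent in this way. Ekeland's variational
principle makes this precise without any compactness assumption.

\subsection{Other related work}

\subsubsection{Everywhere consistent priors}

Doob \cite{Doob} proved consistency outside a set of prior probability zero.
Schwartz \cite{Schwartz} proved it at parameters in the Kullback--Leibler
support of the prior. The exceptional set can be large: on a countably infinite
sample space, inconsistency is topologically generic \cite{Freedman65}. See also
\cite{DF}. The classical everywhere consistent priors are the tail-free priors
of Freedman \cite{Freedman63} and Fabius \cite{Fabius}, which rely on observing
samples from the unknown distribution directly. In an array, the samples $\mu_m$
from the population are hidden.

\subsubsection{Priors built from frequentist procedures}

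The closest result we know to Theorem \ref{T:repair} is due to Ritov, Bickel,
Gamst, and Kleijn \cite{RBGK}. They show that a uniformly $\sqrt n$-consistent
estimator forces the posterior to converge at the same rate on a set of prior
probability one. Under a summability condition, we remove the exceptional set by
perturbing the prior.

There are other results that turn an average guarantee into a guarantee at every
point. Levin's neutral measures \cite{Levin} are obtained by a fixed point
argument on a compact space. M\"uller and Norets \cite{MN} use a fixed point to
find priors on finite parameter spaces whose credible sets have frequentist
coverage. For finite alphabets, Ryabko \cite{Ryabko} constructs discrete priors
that nearly match a given predictor in cumulative logarithmic loss throughout a
model. Our tilting argument is a relative of the change of measure used for
posterior Laplace transforms in \cite{CR}.

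\subsubsection{Models for grouped data}

Camerlenghi et al.\ \cite{CDLPR} observed that, under an NDP with a nonatomic
base measure, one shared value forces two groups to have the same distribution.
The video game example in \cite{DS} shows a milder form of this effect on a
finite state space. The same mechanism drives our inconsistency result. One
response to it is the common atoms model \cite{Denti}. Contraction rates for
grouped data are known for structured populations, such as laws of Dirichlet
processes \cite{Nguyen} and finite mixtures \cite{WN}.

\subsection{Outline of paper}

Section \ref{S:back} sets up the notation. Section \ref{S:repair} proves the
general theorem on dominated models, Theorem \ref{T:repair}. Section
\ref{S:arrays} contains our main results, Theorem \ref{T:main} and Corollary
\ref{C:main}. Section \ref{S:NDP} shows that the repair is needed, both for the
NDP and for all priors that treat actions as mere labels. Section
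\ref{S:examples} gives two further applications.

\section{Notation and background}\label{S:back}

\subsection{General notation}

Let $(S, d)$ be a complete and separable metric space. Let $M_1 = M_1(S)$ be the
space of Borel probability measures on $S$, and let $\cP = M_1(M_1)$ be the
space of populations. Both carry the weak topology. We write $\nu(f) = \int f \,
d\nu$ and $\bN = \{1, 2, \ldots\}$. Inequalities between measures hold setwise.
The mean of $\pi \in \cP$ is $\ol\pi = \int \nu \, \pi(d\nu)$.

A prior is a Borel probability measure $\Pi$ on $\cP$. Under $P_\Pi$, we have
$\vpi \sim \Pi$; given $\vpi$, the $\mu_m$ are i.i.d.\ with law $\vpi$; and
given all of these, the $\xi_{mk}$ are independent with $\xi_{mk} \sim \mu_m$.
We write $P_\pi$ when $\Pi = \de_\pi$. Let $\bmX_{MN} = (\xi_{mk}: m \le M, k
\le N)$.

\subsection{Roundings and moments}

Fix Borel maps $\psi_j: S \to S$, $j \in \bN$, each with countable range, such
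that the numbers $h_j = \sup_x d(\psi_j(x), x)$ are finite and tend to zero. We
observe
\[
  Y = Y_{MNj} = (\psi_j(\xi_{mk}): m \le M, \; k \le N).
\]
Since $Y$ is discrete, the posterior $\Pi(\cdot \mid Y)$ is an elementary
conditional probability, and no choice of version is involved. If $S$ is
countable, we may take every $\psi_j$ to be the identity. Then $h_j = 0$ and the
index $j$ can be ignored.

Let $\{x_i\}$ be a countable dense subset of $S$, and let $\cF$ consist of all
finite products of the functions $1 \wedge d(\cdot, x_i)$, including the
constant $1$. A \emph{moment of degree $p$} is a function on $M_1$ of the form
\[
  g(\nu) = \nu(f_1) \cdots \nu(f_p), \qquad f_1, \ldots, f_p \in \cF.
\]
There are countably many moments. Let $L_g$ be the sum of the Lipschitz
constants of $f_1, \ldots, f_p$, and note that $\pi(g) = E_\pi[f_1(\xi_{11})
\cdots f_p(\xi_{1p})]$.

By the Stone--Weierstrass theorem, a countable family of functions that is
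closed under products and embeds a space homeomorphically in $[0, 1]^\bN$
generates the weak topology on its probability measures. Hence $\cF$ generates
the topology of $M_1$, and the maps $\pi \mapsto \pi(g)$ generate that of $\cP$.
Likewise, the moments of degree $N$ generate the weak topology on the row laws
$\int \nu^N \, \pi(d\nu)$.

Let $\wh\mu_m$ and $\wt\mu_m$ be the empirical distributions of row $m$ of
$\bmX_{MN}$ and of $Y$, respectively. Let $\wh\pi = M^{-1} \sum_{m \le M}
\de_{\wt\mu_m}$. For $f \in \cF$ and a moment $g$, define
\[
  D_f = \frac1M \sum_{m = 1}^M |\wh\mu_m(f) - \mu_m(f)|, \qquad
  D'_g = \bigg| \frac1M \sum_{m = 1}^M g(\mu_m) - \vpi(g) \bigg|.
\]
Since all factors lie in $[0, 1]$, we have
\begin{align}
  \frac1M \sum_{m = 1}^M |g(\wt\mu_m) - g(\mu_m)|
    &\le \sum_{r = 1}^p D_{f_r} + L_g h_j, \label{rowErr}\\
  |\wh\pi(g) - \vpi(g)|
    &\le D'_g + \sum_{r = 1}^p D_{f_r} + L_g h_j. \label{popErr}
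\end{align}
For every prior $\Pi$ and every $u > 0$, Hoeffding's inequality
\cite{Hoeffding} gives
\begin{equation}\label{Hoeff}
  P_\Pi(D_f > u) \le 2^M e^{-2MNu^2}, \qquad
  P_\Pi(D'_g > u) \le 2 e^{-2Mu^2}.
\end{equation}
The factor $2^M$ comes from a union bound over the signs of the $M$ summands.

\begin{lemma}\label{L:freq}
  For every $\pi$, the following holds $P_\pi$-a.s. For all $f$ and $g$, we have
  $D_f \to 0$ and $\wh\pi(g) \to \pi(g)$ as $\min(M, N, j) \to \infty$.
\end{lemma}

\begin{proof}
  The first bound in \eqref{Hoeff} is summable over $M \ge 1$ and $N \ge
  u^{-2}$, and the second is summable over $M$. Apply the Borel--Cantelli lemma
  and \eqref{popErr}.
\end{proof}

\subsection{The nested Dirichlet process}

Let $S = \bN$ and $\Pi = \cD(\ka \cD(\ep\vrho))$, where $\ka, \ep > 0$ and
$\vrho(x) > 0$ for all $x$. Put $\al_x = \ep\vrho(x)$ and $(a)_k = a(a + 1)
\cdots (a + k - 1)$. We recall some consequences of \cite{Ferguson, Antoniak}.

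The rows $1, \ldots, M$ are divided by a random partition $\cB$. The rows in a
block share one distribution, and these distributions are independent with law
$\cD(\ep\vrho)$. If $c_{Bx}$ is the number of occurrences of $x$ in the rows of
$B$, then the joint probability of the partition and the data is
\begin{equation}\label{joint}
  \frac1{(\ka)_M} \prod_{B \in \cB} \ka \, (|B| - 1)! \, Q(B), \qquad
  Q(B) = \frac{\prod_x (\al_x)_{c_{Bx}}}{(\ep)_{N|B|}}.
\end{equation}
Given $\cB$ and $\bmX_{MN}$, the distribution shared by $B$ has law
$\cD(\ep\vrho + \sum_x c_{Bx} \de_x)$. Given $\mu_1, \ldots, \mu_M$ and
$\bmX_{MN}$, we have $\vpi \sim \cD(\ka\cD(\ep\vrho) + \sum_m \de_{\mu_m})$. The
formulas for the mean and variance of a Dirichlet process then give
\begin{equation}\label{conj}
  E_\Pi[(D'_g)^2 \mid \bmX_{MN}] \le (1 + \ka)/M.
\end{equation}

\section{Repairing a prior}\label{S:repair}

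In this section we work with a general statistical model. We state the repair
theorem in Section \ref{S:dom} and prove it in Section \ref{S:Ek}. In Section
\ref{S:close}, we add a closure property that will be used for long rows.

\subsection{Dominated experiments}\label{S:dom}

Let $\Theta$ be a measurable space and $I$ a countable set. For $i \in I$, let
$(\cX_i, \la_i)$ be a $\si$-finite measure space. Under $P_\th$, the observation
$X_i$ has density $p_i(\th, \cdot)$ with respect to $\la_i$, where $p_i: \Theta
\times \cX_i \to [0, \infty)$ is jointly measurable. The joint law of the $X_i$
is arbitrary.

Let $\ell_i: \Theta \times \cX_i \to [0, 1]$ be measurable loss functions, and
define
\[
  R(\th) = \sum_{i \in I} E_\th[\ell_i(\th, X_i)^2].
\]
For a finite measure $\La$ on $\Theta$, let
\[
  m_i^\La(x) = \int p_i(\th, x) \, \La(d\th), \qquad
  b_i^\La(x) = \int \ell_i(\th, x) p_i(\th, x) \, \La(d\th).
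\]
The posterior expected loss is $r_i^\La = b_i^\La/m_i^\La$, which we set equal
to $1$ unless $0 < m_i^\La < \infty$. It does not change when $\La$ is
normalized.

\begin{thm}\label{T:repair}
  Suppose $R(\th) < \infty$ for every $\th$. Let $\Pi_0$ be a prior with $\int R
  \, d\Pi_0 < A < \infty$, and let $\ga \in (0, 1)$. Then there is a prior $\Pi
  \ge (1 - \ga)\Pi_0$ such that, for every $\th \in \Theta$, we have
  $m_i^\Pi(X_i) > 0$ $P_\th$-a.s.\ for all $i$, and
  \begin{equation}\label{repair}
    \sum_{i \in I} E_\th[r_i^\Pi(X_i)^2] \le 4R(\th) + \frac{4A}\ga.
  \end{equation}
  The prior $\Pi$ is a mixture of $\Pi_0$ and countably many point masses.
\end{thm}

\begin{cor}\label{C:conf}
  Let $C_i(x) \subseteq \Theta$ be sets with measurable graphs such that $\sum_i
  P_\th(\th \notin C_i(X_i)) < \infty$ for every $\th$. Then the priors $\Pi$
  satisfying
  \[
    \sum_{i \in I} E_\th[\Pi(C_i(X_i)^c \mid X_i)^2] < \infty
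    \quad \text{for every } \th
  \]
  are dense in total variation. If $I = \bN$, then each of them satisfies
  $\Pi(C_i(X_i) \mid X_i) \to 1$ $P_\th$-a.s., for every $\th$.
\end{cor}

\begin{proof}
  Let $\ell_i(\th, x)$ be the indicator that $\th \notin C_i(x)$. Any prior is
  the limit in total variation of its conditional laws given $\{R \le k\}$, and
  Theorem \ref{T:repair} applies to each of these with $\ga$ arbitrarily small.
\end{proof}

\begin{rmk}
  Suppose $C_i$ is a ball of radius $\ep_i$ about an estimator, in any metric.
  Since $\th \in C_i(X_i)$ eventually, the posterior concentrates within
  $2\ep_i$ of $\th$. Thus, in a dominated model, any rate $\ep_i$ that an
  estimator attains with summable error probabilities is attained, up to a
  factor of $2$, by a single prior at every parameter.
\end{rmk}

\subsection{A proof using Ekeland's principle}\label{S:Ek}

We use two classical results. The first is Ekeland's principle \cite{Ekeland}.
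Let $(V, d)$ be a complete metric space, let $F: V \to [0, \infty]$ be lower
semicontinuous with $F(v_0) < \infty$, and let $c > 0$. Then there is $v \in V$
such that
\begin{equation}\label{Ek}
  F(v) + c \, d(v, v_0) \le F(v_0), \qquad
  F(w) \ge F(v) - c \, d(v, w) \quad \text{for all } w.
\end{equation}
The second is \cite[Lemma 7]{HS}: a dominated family of probability measures has
a countable subfamily with the same common null sets.

\begin{proof}[Proof of Theorem \ref{T:repair}]
  Apply the latter result for each $i$, and let $\Theta_0$ be the union of the
  resulting countable sets. Put a positive mass at each point of $\Theta_0$, to
  obtain a measure $\La_0$ with $\La_0(\Theta) \le \ga/2$ and $\int R \, d(\Pi_0
  + \La_0) \le A$. For every finite $\La \ge \La_0$, we then have
  \begin{equation}\label{pos}
    0 < m_i^\La(X_i) < \infty \quad P_\th\text{-a.s., for all $i$ and $\th$.}
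  \end{equation}
  With the convention $0/0 = 0$, define
  \[
    \Phi(\La) = \sum_{i \in I} \int \frac{(b_i^\La)^2}{m_i^\La} \, d\la_i.
  \]
  By the Cauchy--Schwarz inequality, $0 \le \Phi(\La) \le \int R \, d\La$.

  Let $V$ be the set of summable functions $v: \Theta \to [0, \infty)$, which is
  complete in the $\ell^1$ metric. Let
  \[
    F(v) = \Phi\bigg( \Pi_0 + \La_0 + \sum_\th v(\th) \de_\th \bigg).
  \]
  On the cone $0 \le b \le m$, the partial derivatives of $b^2/m$ are bounded in
  absolute value by $2$ and $1$. Each summand of $F$ is therefore a nonnegative
  $3$-Lipschitz function of $v$, and $F$ is lower semicontinuous. Apply
  \eqref{Ek} with $v_0 = 0$ and $c = 2A/\ga$. Since $F(0) \le A$, we get $\|v\|_1
  \le \ga/2$. The measure $\La = \Pi_0 + \La_0 + \sum v(\th)\de_\th$ has
  $\Phi(\La) < \infty$ and
  \begin{equation}\label{stat}
    \Phi(\La + t\de_\th) \ge \Phi(\La) - ct
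    \quad \text{for all } \th \in \Theta, \; t > 0.
  \end{equation}

  For $m, z \ge 0$ with $m + z > 0$, we have the identity
  \[
    \frac{(mr + z\ell)^2}{m + z} + \frac{mz}{m + z} (r - \ell)^2
      = mr^2 + z\ell^2.
  \]
  Fix $\th$, and use this with $m = m_i^\La(x)$, $r = r_i^\La(x)$, $z = t
  p_i(\th, x)$, and $\ell = \ell_i(\th, x)$. Integrating over $x$ and summing
  over $i$ gives
  \[
    \Phi(\La + t\de_\th) + t \sum_{i \in I} E_\th\bigg[
      \frac{m_i^\La}{m_i^\La + t p_i} (r_i^\La - \ell_i)^2
    \bigg] = \Phi(\La) + t R(\th).
  \]
  By \eqref{stat}, the sum on the left is at most $R(\th) + c$. Let $t
  \downarrow 0$. By \eqref{pos} and monotone convergence,
  \[
    \sum_{i \in I} E_\th[(r_i^\La - \ell_i)^2] \le R(\th) + c.
  \]
  Since $r^2 \le 2(r - \ell)^2 + 2\ell^2$, the prior $\Pi = \La/\La(\Theta)$
  satisfies \eqref{repair}. Finally, $\La(\Theta) \le 1 + \ga$, so $\Pi \ge (1 -
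  \ga)\Pi_0$.
\end{proof}

\subsection{Closing a prior under countably many maps}\label{S:close}

\begin{prop}\label{P:close}
  Suppose each $\la_i$ is counting measure on a countable set, and $\sup_\th
  R(\th) < \infty$. Let $\cT$ be a nonempty countable family of measurable maps
  from $\Theta$ to itself. For every prior $\Pi_0$ and $\ga \in (0, 1)$, there
  is a prior $\Pi \ge (1 - \ga)\Pi_0$ such that
  \begin{enumerate}
    \item[(i)] $m_i^\Pi(x) > 0$ whenever $p_i(\th, x) > 0$ for some $\th$,
    \item[(ii)] $\sup_\th \sum_i E_\th[r_i^\Pi(X_i)^2] < \infty$, and
    \item[(iii)] for each $T \in \cT$, there is $C_T < \infty$ with $\Pi \circ
          T^{-1} \le C_T \Pi$.
  \end{enumerate}
\end{prop}

\begin{proof}
  Choose weights $q_T > 0$ that sum to one, let $\beta = \ga/2$, and define the
  probability kernels
  \begin{equation}\label{kernel}
    G(\th, \cdot) = \sum_{T \in \cT} q_T \de_{T\th}, \qquad
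    K = (1 - \beta) \sum_{k = 0}^\infty \beta^k G^k.
  \end{equation}
  Consider the experiments with densities and losses
  \[
    \wt p_i(\th, x) = m_i^{K(\th, \cdot)}(x), \qquad
    \wt\ell_i(\th, x) = r_i^{K(\th, \cdot)}(x).
  \]
  By the Cauchy--Schwarz inequality, their total risk at $\th$ is at most $\int
  R(\th') \, K(\th, d\th')$, which is bounded. Apply Theorem \ref{T:repair} to
  them, with $\beta$ in place of $\ga$, to get $\Pi' \ge (1 - \beta)\Pi_0$. Let
  $\Pi = \Pi' K$. Then $\Pi \ge (1 - \beta)^2 \Pi_0 \ge (1 - \ga)\Pi_0$.

  The functions $m_i$, $b_i$, and $r_i$ for $\Pi'$ in the new experiments equal
  those for $\Pi$ in the original ones. Since $\wt p_i \ge (1 - \beta) p_i$,
  this proves (i) and (ii). Also, $\beta K G \le K$, so $\beta q_T \, \Pi \circ
  T^{-1} \le \beta \Pi G \le \Pi$. This proves (iii).
\end{proof}

\section{Repairing a prior for row exchangeable arrays}\label{S:arrays}

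We now return to arrays. Section \ref{S:main} states the main result. Section
\ref{S:tilt} shows that a prior closed under tilting obeys inequalities like
\eqref{Hoeff} even after conditioning on the data. The proof of the main result
is in Section \ref{S:pfMain}.

\subsection{Consistency at every population}\label{S:main}

For a moment $g$, let
\[
  \tau_g = \tau_g(M, N, j) = L_g h_j + \sqrt{\frac{\log(2MNj)}M}.
\]

\begin{thm}\label{T:main}
  Let $S$ be a complete and separable metric space with roundings $\psi_j$ as in
  Section \ref{S:back}. Let $\Pi_0$ be any prior on $\cP$ and let $\ga \in (0,
  1)$. There is a prior $\Pi \ge (1 - \ga)\Pi_0$ that gives positive probability
  to every possible value of every $Y_{MNj}$, and has the following properties.
  \begin{enumerate}
    \item[(a)] For every $\pi \in \cP$, $P_\pi$-a.s., every neighborhood $U$ of
          $\pi$ satisfies
          \[
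            \Pi(U \mid Y_{MNj}) \to 1 \quad \text{as } \min(M, N, j) \to \infty.
          \]
    \item[(b)] For every moment $g$ of degree $p$,
          \[
            \sup_{\pi \in \cP} \sum_{M, j \ge 1} \sum_{N \ge p} E_\pi\Big[
              \Pi\big( |\vpi(g) - \pi(g)| > 2\tau_g \bigm| Y_{MNj} \big)^2
            \Big] < \infty.
          \]
  \end{enumerate}
  Moreover, suppose we are given sets $C_{MNj}(y) \subseteq \cP$, with
  measurable graphs, such that $\sup_\pi \sum_{M, N, j} P_\pi(\pi \notin
  C_{MNj}(Y)) < \infty$. Then $\Pi$ can be chosen to satisfy also
  \begin{equation}\label{extra}
    \sup_{\pi \in \cP} \sum_{M, N, j} E_\pi[\Pi(C_{MNj}(Y)^c \mid Y)^2] < \infty.
  \end{equation}
\end{thm}

Here are the consequences for forecasting. In \eqref{oldAgent}, the conditional
expectation is the forecast computed from $Y$ under the prior, and $g(\mu_m)$ is
the value it should have for the actual agent $m$.

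\begin{cor}\label{C:main}
  Let $\Pi$ be the prior constructed for Theorem \ref{T:main}. For every $\pi$,
  the following hold $P_\pi$-a.s.
  \begin{enumerate}
    \item[(a)] As $\min(M, N, j) \to \infty$, the predictive law of the first
          $p$ actions of a new agent converges weakly to $\int \nu^p \,
          \pi(d\nu)$, for every $p$. Also, for every moment $g(\nu) = \nu(f_1)
          \cdots \nu(f_p)$,
          \begin{equation}\label{oldAgent}
            \frac1M \sum_{m = 1}^M \bigg| E_\Pi\bigg[
              \prod_{r = 1}^p f_r(\xi_{m, N + r}) \biggm| Y
            \bigg] - g(\mu_m) \bigg| \to 0.
          \end{equation}
    \item[(b)] If $N$ is fixed and $M, j \to \infty$ with $\log j = o(M)$, then
          the posterior law of $\int \nu^N \, \vpi(d\nu)$ converges to the point
          mass at $\int \nu^N \, \pi(d\nu)$.
  \end{enumerate}
\end{cor}

\begin{rmk}
  The repair costs little to someone who believes $\Pi_0$. Write $\Pi = (1 -
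  \ga)\Pi_0 + \ga\Pi_1$. The posterior weight of the second component is at most
  $\ga P_{\Pi_1}(Y = y)/((1 - \ga) P_{\Pi_0}(Y = y))$. Hence, under $P_{\Pi_0}$,
  the expected total variation distance between the two posteriors is at most
  $\ga/(1 - \ga)$, for all $M$, $N$, and $j$.
\end{rmk}

\subsection{Tilting the rows and the population}\label{S:tilt}

We define two kinds of continuous maps from $\cP$ to itself. For a moment $g$
and a rational $t$, let
\[
  (T'_{g, t} \pi)(d\nu) = \frac{e^{t g(\nu)}}{\pi(e^{tg})} \, \pi(d\nu).
\]
For $f \in \cF$ and a rational $t > 0$, let $T_{f, t}\pi$ be the law of the
random measure
\[
  \frac{e^{s f(x)}}{\mu(e^{sf})} \, \mu(dx),
\]
where $\mu \sim \pi$, and $s$ is independent of $\mu$ and uniform on $\{-t, 0,
t\}$. Let $\cT$ be the countable family of all these maps.

\begin{prop}\label{P:tilt}
  Suppose that $\Pi \circ T^{-1} \le C_T \Pi$ with $C_T < \infty$, for each $T
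  \in \cT$. Let $f \in \cF$, let $g$ be a moment, and let $u > 0$ be rational.
  There is $C < \infty$ such that, for all $M$ and $N$, and every event $H \in
  \si(\bmX_{MN})$ with $P_\Pi(H) > 0$,
  \begin{equation}\label{postHoeff}
    P_\Pi(D_f > u \mid H) \le C \, 3^M e^{-2MNu^2}, \qquad
    P_\Pi(D'_g > u \mid H) \le C e^{-2Mu^2}.
  \end{equation}
\end{prop}

\begin{proof}
  Let $t = 4u$ and $T = T_{f, t}$. By the definition of $T$,
  \[
    P_{\Pi \circ T^{-1}}(H) = E_\Pi[1_H Z], \qquad
    Z = \prod_{m = 1}^M \frac13 \sum_{s \in \{-t, 0, t\}}
      \frac{e^{sN\wh\mu_m(f)}}{\mu_m(e^{sf})^N}.
  \]
  Hence $E_\Pi[Z \mid H] \le C_T$. Hoeffding's lemma states that $\log
  \nu(e^{sf}) \le s\nu(f) + s^2/8$ when $0 \le f \le 1$. Choosing the better
  sign of $s$ in each row, we get
  \[
    Z \ge 3^{-M} \exp(MN(t D_f - t^2/8)).
  \]
  On $\{D_f > u\}$ this exceeds $3^{-M} e^{2MNu^2}$. Markov's inequality gives
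  the first bound.

  Now let $t = \pm 4u$ and $T = T'_{g, t}$. Then $P_{\Pi \circ T^{-1}}(H) =
  E_\Pi[1_H Z']$, where
  \[
    Z' = \prod_{m = 1}^M \frac{e^{t g(\mu_m)}}{\vpi(e^{tg})}
      \ge \exp\bigg( t \sum_{m = 1}^M (g(\mu_m) - \vpi(g)) - 2Mu^2 \bigg).
  \]
  Again $E_\Pi[Z' \mid H] \le C_T$. On $\{D'_g > u\}$ we have $Z' \ge e^{2Mu^2}$
  for one of the two signs of $t$, and the second bound follows.
\end{proof}

\subsection{Proof of the main result}\label{S:pfMain}

\begin{proof}[Proof of Theorem \ref{T:main}]
  For a moment $g(\nu) = \nu(f_1) \cdots \nu(f_p)$ and $N \ge p$, let
  \[
    U_g = \frac1M \sum_{m = 1}^M \prod_{r = 1}^p f_r(\psi_j(\xi_{mr})).
  \]
  This is a function of $Y$. Under $P_\pi$, it is an average of independent $[0,
  1]$-valued variables whose mean is within $L_g h_j$ of $\pi(g)$. Therefore,
  \begin{equation}\label{Ug}
    P_\pi(|U_g - \pi(g)| > \tau_g) \le (MNj)^{-2}.
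  \end{equation}

  Enumerate the moments as $g_1, g_2, \ldots$. We apply Proposition
  \ref{P:close} with $\Theta = \cP$ and with $\cT$ as in Section \ref{S:tilt}.
  The indices are the quadruples $i = (k, M, N, j)$, where either $k = 0$, or $k
  \ge 1$ and $g_k$ has degree at most $N$. The observation is $X_i = Y_{MNj}$.
  For $k \ge 1$, the loss is $2^{-k}$ times the indicator that $|U_{g_k} -
  \pi(g_k)| > \tau_{g_k}$. For $k = 0$, it is the indicator that $\pi \notin
  C_{MNj}(Y)$, where we take $C_{MNj} = \cP$ if no sets are given. By
  \eqref{Ug}, $R$ is bounded. Let $\Pi$ be the resulting prior.

  The positivity claim is part (i) of Proposition \ref{P:close}. Part (ii) gives
  \eqref{extra}. It also gives (b), by \eqref{Ug} and the inequality
  \[
    \Pi(|\vpi(g) - \pi(g)| > 2\tau_g \mid Y)
      \le \Pi(|\vpi(g) - U_g| > \tau_g \mid Y) + 1_{\{|U_g - \pi(g)| > \tau_g\}}.
  \]

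  By part (iii), we may use Proposition \ref{P:tilt} with $H = \{Y = y\}$. If $N
  \ge 1 + u^{-2}$, then $3^M e^{-2MNu^2} \le e^{-2Mu^2}$. Hence, by
  \eqref{popErr},
  \begin{equation}\label{pathwise}
    \Pi\big( |\vpi(g) - \wh\pi(g)| > (p + 1)u + L_g h_j \bigm| Y = y \big)
      \le C e^{-2Mu^2},
  \end{equation}
  where $C$ does not depend on $M$, $N$, $j$, or $y$. By Lemma \ref{L:freq},
  $\wh\pi(g) \to \pi(g)$ $P_\pi$-a.s. Since the moments generate the topology of
  $\cP$, this proves (a).
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:main}]
  The predictive law for a new agent is the posterior mean of $\int \nu^p \,
  \vpi(d\nu)$, so its convergence follows from Theorem \ref{T:main}(a). The
  conditional expectation in \eqref{oldAgent} equals $E_\Pi[g(\mu_m) \mid Y]$.
  By \eqref{rowErr} and \eqref{postHoeff}, its average distance from
  $g(\wt\mu_m)$ tends to zero uniformly in the data. By \eqref{rowErr} and Lemma
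  \ref{L:freq}, the average distance from $g(\wt\mu_m)$ to $g(\mu_m)$ tends to
  zero $P_\pi$-a.s. This proves (a).

  For (b), the squared posterior probabilities in Theorem \ref{T:main}(b) are
  $P_\pi$-a.s.\ summable, so they tend to zero. Also, $\tau_g \to 0$ for every
  moment of degree $N$.
\end{proof}

\begin{rmk}
  If only Theorem \ref{T:main}(a) is wanted, and $\Pi_0$ gives positive
  probability to every possible rounded array, then we may take $\Pi = \Pi_0 K$,
  with $K$ as in \eqref{kernel}. This prior is explicit: draw a population from
  $\Pi_0$, and apply a geometric number of random tilts to it. By
  \eqref{pathwise}, its posterior follows the empirical population for all data
  and all precisions, just as the posterior of a Dirichlet process follows the
  empirical distribution.
\end{rmk}

\section{The need for a repair}\label{S:NDP}

Section \ref{S:collapse} shows that the NDP fails for long rows, and Section
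\ref{S:entropy} gives a tail condition under which it succeeds. Section
\ref{S:labels} shows that a much larger class of priors fails for short rows.

\subsection{Collapse of the NDP}\label{S:collapse}

Let $S = \bN$, with exact observations. Given row lengths $N = N_M$, we say that
the posterior \emph{collapses at $\pi$} if, $P_\pi$-a.s., it converges as $M \to
\infty$ to the point mass at the population $\de_{\ol\pi}$. In that population,
all agents have the same distribution. Unless $\pi$ is a point mass, collapse
implies inconsistency.

\begin{thm}\label{T:NDP}
  Let $\Pi = \cD(\ka\cD(\ep\vrho))$, where $\vrho(x) > 0$ for all $x \in \bN$.
  \begin{enumerate}
    \item[(a)] For every sequence $N_M \to \infty$, the posterior collapses at a
          dense set of populations, none of which is a point mass.
    \item[(b)] Let $c, C > 0$ and $1 < a < 2$. Suppose that $\vrho(x) \le C
          e^{-cx}$ and $\nu(x) \ge c x^{-a}$ for all $x$ and $\pi$-a.e.\ $\nu$.
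          If $N_M \ge M$, then the posterior collapses at $\pi$.
    \item[(c)] If $\sum_x \ol\pi(x) \log(1/\vrho(x)) < \infty$, then for every
          neighborhood $U$ of $\pi$, we have $\Pi(U \mid \bmX_{MN}) \to 1$ in
          $P_\pi$-probability as $\min(M, N) \to \infty$.
  \end{enumerate}
\end{thm}

For a geometric base measure, (c) applies whenever $\ol\pi(x) = O(x^{-a})$ with
$a > 2$. The exponent $2$ in (b) therefore cannot be increased. In the proofs,
we write $n = MN$.

\begin{lemma}\label{L:collapse}
  Let $A_M \subseteq \bN$ be nonempty finite sets. Suppose that $\vrho(x) \le
  \rho_M$ and $\nu(x) \ge q_M$ for all $x \in A_M$ and $\pi$-a.e.\ $\nu$, where
  \[
    n q_M \to \infty, \qquad N |A_M| q_M \to \infty, \qquad
    \frac{|A_M| \log(1/\rho_M)}{n \log n} \to \infty.
  \]
  Then the posterior of the NDP collapses at $\pi$.
\end{lemma}

\begin{proof}
  Since $|A_M| \le 1/q_M \le n$ for large $M$, we have $\rho_M \to 0$. Fix $u
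  \in (0, 1/3)$. The probability that some set of at least $uM$ rows misses at
  least a quarter of the elements of $A_M$ is at most
  \[
    2^M 2^{|A_M|} \exp(-u n |A_M| q_M/4).
  \]
  For large $M$ this is less than $e^{-M}$. Hence, a.s., there is no such set
  for large $M$.

  Let $\cB$ be a partition with no block larger than $(1 - u)M$. Its blocks can
  be sorted into two groups, each with at least $uM$ rows. It follows that at
  least half of the elements of $A_M$ occur in two or more blocks.

  Let $c_x = \sum_B c_{Bx}$. We always have $\prod_B (\al_x)_{c_{Bx}} \le
  (\al_x)_{c_x}$. If $x$ occurs in $k \ge 2$ blocks and $\al_x \le 1$, then
  \[
    \prod_B (\al_x)_{c_{Bx}} \le \al_x^k (\al_x + 1)_{c_x - k}
      \le \al_x (\al_x)_{c_x}.
  \]
  Also, $(\ep)_n/\prod_B (\ep)_{N|B|} \le (1 + n/\ep)^n$. By \eqref{joint}, the
  posterior odds of $\cB$ against the partition with one block are at most
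  \[
    (1 + \ka)^M (1 + n/\ep)^n (\ep\rho_M)^{|A_M|/2}.
  \]
  There are at most $M^M$ partitions, so the sum of these odds tends to zero.
  Thus, with posterior probability tending to one, some block contains more than
  $(1 - u)M$ rows.

  Let $\nu^*$ be the distribution shared by that block, and let $f \in \cF$.
  Given the partition and the data, $\nu^*(f)$ has variance $O(1/n)$, and its
  mean is within $u + O(1/n)$ of $M^{-1} \sum_m \wh\mu_m(f)$. By Hoeffding's
  inequality, this average tends to $\ol\pi(f)$ $P_\pi$-a.s. Now let $g$ be a
  moment of degree $p$. Since $M^{-1} \sum_m g(\mu_m)$ is within $u$ of
  $g(\nu^*)$, it follows from \eqref{conj} that
  \[
    \Pi(|\vpi(g) - g(\ol\pi)| > (p + 2)u \mid \bmX_{MN}) \to 0
    \quad P_\pi\text{-a.s.}
  \]
  As $u$ and $g$ were arbitrary, this is collapse.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:NDP}(a) and (b)]
  For (a), let $k(M) = \lceil \frac12 \log_2(2N_M) \rceil$. Each value $k$ is
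  taken by only finitely many $M$. We may therefore choose $x_k \in \bN$ with
  $\log(1/\vrho(x_k)) \ge (MN_M)^2$ whenever $k(M) = k$. Let $\pi_1$ be any
  population other than a point mass, let $t \in (0, 1)$, and let $\pi$ be the
  law of
  \[
    (1 - t)\mu + t \sum_{k = 1}^\infty 2^{-k} \de_{x_k}, \qquad \mu \sim \pi_1.
  \]
  Lemma \ref{L:collapse} applies with $A_M = \{x_{k(M)}\}$ and $q_M = t
  2^{-k(M)}$. The population $\pi$ is not a point mass, and it tends to $\pi_1$
  as $t \to 0$. Since the possible $\pi_1$ are dense, this proves (a).

  For (b), choose $\beta$ with $1/2 < \beta < 1/a$. Let $J = \lceil n^\beta
  \rceil$, $A_M = \{J + 1, \ldots, 2J\}$, and $q_M = c(2J)^{-a}$. Then $n q_M
  \to \infty$. Since $M \le \sqrt n \le J$, we have $N|A_M| q_M \ge n q_M$.
  Finally, with $\rho_M = C e^{-cJ}$, the quantity $|A_M| \log(1/\rho_M)$ has
  order $n^{2\beta}$. Lemma \ref{L:collapse} applies again.
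\end{proof}

\subsection{Consistency under finite cross entropy}\label{S:entropy}

The next proof uses a standard principle: an event of exponentially small prior
probability remains unlikely if the marginal likelihood is not too small. See,
for example, \cite{BSW}.

\begin{proof}[Proof of Theorem \ref{T:NDP}(c)]
  Let $\mathfrak m(\bmx) = P_\Pi(\bmX_{MN} = \bmx)$, and let $\mathcal L =
  \prod_{m, k} \mu_m(\xi_{mk})$ be the likelihood of the true row distributions.
  We first show that
  \begin{equation}\label{evid}
    E_\pi \log^+ \frac{\mathcal L}{\mathfrak m(\bmX_{MN})} = o(n).
  \end{equation}

  Divide $M_1$ into $J$ Borel cells, and let $\nu_m$ be the conditional mean of
  $\mu_m$ under $P_\pi$, given its cell. Let $Z = \sum_{m, k}
  \log(\mu_m(\xi_{mk})/\nu_m(\xi_{mk}))$. With $\phi(t) = -t \log t$, we have
  $E_\pi Z = n\eta$, where
  \[
    \eta = \sum_x E_\pi[\phi(\nu_1(x)) - \phi(\mu_1(x))].
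  \]
  The term with index $x$ lies in $[0, \phi(\ol\pi(x))]$. These bounds are
  summable, since entropy is at most cross entropy. By martingale convergence,
  we can make $\eta$ as small as we like by refining the cells. Since $E_\pi Z^-
  \le E_\pi e^{-Z} \le 1$, we have $E_\pi Z^+ \le n\eta + 1$.

  We bound $\mathfrak m$ below by the term \eqref{joint} for the partition that
  groups the rows by cell. It has at most $J$ blocks, so its prior probability
  is at least $e^{-CM}$, where $C$ depends on $J$ and $\ka$. Note that $(\al)_c
  \ge \al \, c!/c$ and $(\ep)_c \le (ec)^\ep c!$ for $c \ge 1$. Also, a
  multinomial probability is at most one, so $\prod_x c_{Bx}!/(N|B|)! \ge
  \prod_x \nu(x)^{c_{Bx}}$ for every $\nu$. Hence,
  \[
    \log Q(B) \ge \sum_{m \in B} \sum_{k = 1}^N \log \nu_m(\xi_{mk})
      - \ep \log(en) - W,
  \]
  where $W = \sum_{x: c_x > 0} (\log^+(1/\al_x) + \log c_x)$. By dominated
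  convergence,
  \[
    E_\pi W \le \sum_x \Big( (1 \wedge n\ol\pi(x)) \log^+(1/\al_x)
      + \log(1 + n\ol\pi(x)) \Big) = o(n).
  \]
  Since $M = o(n)$, the left side of \eqref{evid} is at most $n\eta + o(n)$.
  This proves \eqref{evid}.

  Now let $\mathfrak b(\bmx) = P_\Pi(D_f > u, \bmX_{MN} = \bmx)$. Conditioning
  on the true row distributions and using \eqref{Hoeff},
  \[
    E_\pi[\mathfrak b(\bmX_{MN})/\mathcal L] \le \sum_\bmx \mathfrak b(\bmx)
      \le 2^M e^{-2nu^2}.
  \]
  Thus $\mathfrak b(\bmX_{MN}) \le e^{-nu^2} \mathcal L$ with probability
  tending to one. By \eqref{evid}, $P_\Pi(D_f > u \mid \bmX_{MN}) = \mathfrak
  b/\mathfrak m \to 0$ in $P_\pi$-probability. The result now follows from
  \eqref{popErr}, \eqref{conj}, and Lemma \ref{L:freq}.
\end{proof}

\subsection{Priors that treat actions as labels}\label{S:labels}

Donald and Swanson point out that the NDP makes no use of the distances between
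actions. For rows of fixed length and fine roundings, this alone rules out
consistency.

Let $S = [-1, 1]$. Divide $S$ into $2^j$ equal intervals, and let $\psi_j$ send
each to its midpoint. Call $\Pi$ \emph{label invariant} if, for every $j$, the
law of the infinite array $\{\psi_j(\xi_{mk})\}$ under $P_\Pi$ is unchanged by
every permutation of the midpoints. This holds whenever the distinct values in
the array are i.i.d.\ uniform and independent of the pattern of ties. With a
uniform base measure, it therefore holds for the NDP, the hierarchical Dirichlet
process \cite{Teh}, and the common atoms model.

Let $\pi_0$ be the population in which every agent is uniform on $[-1, 1]$. Let
$\pi_1$ be the population in which half of the agents are uniform on $[-1, 0]$
and half are uniform on $[0, 1]$. Let $g(\nu) = (\int x \, \nu(dx))^2$. Then
$\pi(g) = E_\pi[\xi_{11}\xi_{12}]$, so $\pi_0(g) = 0$ and $\pi_1(g) = 1/4$.

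\begin{prop}
  Fix $N \ge 2$ and let $j = M \to \infty$. There is no label invariant prior
  for which $E_\Pi[\vpi(g) \mid Y] \to \pi(g)$ in $P_\pi$-probability at both
  $\pi = \pi_0$ and $\pi = \pi_1$. In particular, no label invariant prior
  satisfies the conclusion of Corollary \ref{C:main}(b).
\end{prop}

\begin{proof}
  Let $L = 2^M$ and $n = MN$. Under either population, the entries of $Y$ are
  distinct with probability tending to one, and we condition on this event. All
  such arrays have the same prior probability. We may assume it is positive,
  since otherwise the posterior is undefined.

  Fix one such array $y^0$. Let $w = (w_a)$, indexed by the midpoints, be
  independent of $Y$ and have the conditional law of $\mu_{M + 1} \circ
  \psi_j^{-1}$ under $P_\Pi$, given the data $y^0$. Let $s = E \sum_a w_a^2$.
  Given $Y$ and $w$, let $\si$ be uniform among the permutations of the
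  midpoints that carry $y^0$ to $Y$. By label invariance,
  \[
    E_\Pi[\vpi(g) \mid Y] = E[V^2 \mid Y] + O(1/L), \qquad
    V = \sum_a w_a \si(a).
  \]

  Under $\pi_0$, the permutation $\si$ is uniform. Hence $EV^2 = v(Ls - 1)/(L -
  1)$, where $v \to 1/3$ is the mean square of the midpoints. Convergence at
  $\pi_0$ therefore forces $s \to 0$.

  Under $\pi_1$, write $V = V_1 + V_2$, where $V_1$ is the sum over the entries
  of $y^0$. Before conditioning, the rows of $Y$ are independent and centered.
  The Cauchy--Schwarz inequality within each row gives $EV_1^2 \le Ns + o(1)$.
  Given $Y$, the remaining values $\si(a)$ are negatively correlated, and their
  common mean is at most $n/(L - n)$ in absolute value. Hence $EV_2^2 \le s +
  o(1)$. Thus $EV^2 \to 0$ under $\pi_1$ as well, although $\pi_1(g) = 1/4$.
\end{proof}

\section{Examples}\label{S:examples}

We finish with two applications. The first gives an optimal rate for the whole
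population. The second concerns a different kind of array.

\subsection{The population in Wasserstein distance}

Let $S = [0, 1]$ and $M \ge 2$. Give $M_1$ the Wasserstein metric $W_1$, and let
$\bW$ be the resulting Wasserstein metric on $\cP$. Slow convergence of
empirical measures in this metric is studied in \cite{CL}.

Every $\nu \in M_1$ is within $2/k$ of a measure on $\{0, 1/k, \ldots, 1\}$
whose masses are multiples of $1/k$, and there are at most $4^k$ such measures.
Also, $E W_1(\wh\mu_m, \mu_m) \le N^{-1/2}$. Hence,
\[
  E_\pi \bW(\wh\pi, \pi) \le \frac4k + \sqrt{\frac{4^k}M} + \frac1{\sqrt N} + h_j.
\]
Take $k = \lceil \frac14 \log_2 M \rceil$. Changing one row changes $\bW(\wh\pi,
\pi)$ by at most $1/M$. By the bounded differences inequality \cite{McDiarmid},
there is a universal $C$ such that the ball about $\wh\pi$ of radius
\[
  \tau = \frac C{\log M} + \frac1{\sqrt N} + h_j + \sqrt{\frac{\log(2MNj)}M}
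\]
misses $\pi$ with probability at most $(MNj)^{-2}$. By \eqref{extra}, the prior
in Theorem \ref{T:main} can be chosen so that its posterior concentrates within
$2\tau$ of $\pi$, uniformly over all populations. If $\log^2 M \le N \le
e^{\sqrt M}$, $j \le M$, and $h_j \le 1/\log M$, then this rate is $O(1/\log
M)$.

No estimator has a better worst-case rate, even if it observes $\mu_1, \ldots,
\mu_M$. To see this, divide $[0, 1]$ into $k$ equal intervals, and put mass
$1/k$ at either the left end or the midpoint of each. For $k \ge 8$, the
Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsybakov} gives at least $2^{k/8}$
such measures that differ pairwise in at least $k/8$ intervals. They are at
least $1/(16k)$ apart. With $k$ of order $\log M$, we can form $2M$ disjoint
pairs of them. Choose one from each pair by a fair coin, and let $\pi$ be
uniform on the chosen measures. At least half of the pairs are unobserved. Two
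conditionally independent copies of $\pi$, given the data, therefore have
expected distance at least $1/(64k)$. Every estimator then has expected error at
least $1/(128k)$.

\subsection{Separately exchangeable arrays}

When the columns also have identities, as with critics and movies, Donald and
Swanson suggest the infinite relational model \cite{Kemp} in place of the NDP.
The repair applies there too.

Let $S$ be countable. Let $\Theta$ be the set of laws of separately exchangeable
arrays that are dissociated, meaning that subarrays with no row and no column in
common are independent. We observe the $n \times n$ corner. List the events that
specify finitely many entries as $A_1, A_2, \ldots$, with repetitions allowed,
so that $A_k$ depends only on the $k \times k$ corner. The data contain $\lfloor
n/k \rfloor$ disjoint diagonal $k \times k$ blocks, and these are i.i.d.

Let $C_n$ be the set of laws whose probability of $A_k$ is within $n^{-1/4}$ of
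its frequency in these blocks, for every $k \le n^{1/4}$. By Hoeffding's
inequality, the error probability of $C_n$ is at most $2n^{1/4} \exp(-2 \lfloor
n^{3/4} \rfloor n^{-1/2})$, which is summable. By Theorem \ref{T:repair}, for
every prior $\Pi_0$ on $\Theta$ and every $\ga \in (0, 1)$, there is a prior
$\Pi \ge (1 - \ga)\Pi_0$ whose posterior is almost surely consistent, for all
finite-dimensional distributions, at every law in $\Theta$.

\end{document}
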